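# Typical Non-uniqueness for Weakly Continuous Differential Equations in a Reflexive Banach Space

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $X$ be a real separable reflexive Banach space with dual $X'$, and let $I=[0,T]$. We write $X_s$ and $X_w$ for $X$ with the strong and the weak topology, and $B_R$ for the closed ball of radius $R$ about $0$. A *field* is a mapping $f:I\times X\to X$ such that each $f(t,\cdot):X_w\to X_w$ is continuous and each $f(\cdot,x)$ is measurable. We put $\psi_f(t)=\sup_x\|f(t,x)\|$ and consider three kinds of Banach spaces:

- $\mathcal F^p$ $(1\le p\le\infty)$ consists of the fields with $\|f\|_p=\|\psi_f\|_{L^p}<\infty$, two fields being identified if they agree for a.e. $t$.
- $\mathcal C$ consists of the bounded fields which are continuous from $I\times(B_R)_w$ into $X_w$ for every $R$, with the supremum norm.
- $\mathcal A$ consists of the members of $\mathcal C$ which do not depend on $t$.

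A property is *typical* if it holds on a residual set. Let $\Delta_f(a)$ be the set of absolutely continuous solutions on $I$ of

$$(*)\qquad \dot x(t)=f(t,x(t))\ \text{ a.e.},\qquad x(0)=a,$$

with the topology of uniform weak convergence.

Maruyama [14] studied variational problems over the solution set of a differential inclusion. He relaxed the "weak-strong" continuity required in his earlier work to "weak-weak" continuity. His Corollary 1, which is related to a theorem of Szép [17], is the single-valued case $f\in\mathcal F^p$, $p>1$. One might expect the variational problem to be almost always trivial in this case. Indeed, by a theorem of Orlicz [16], a typical continuous equation in finite dimensions has exactly one solution for every initial value. We therefore ask:

(i) Does Orlicz's theorem survive the passage from weak-strong to weak-weak continuity?

(ii) If it does not, how large is $\Delta_f(a)$ for a typical $f$?

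For weak-strong fields the classical argument still applies (Theorem 1). For weak-weak fields we prove the following, whenever $\dim X=\infty$.

- For all $f$ in an open dense subset of $\mathcal C$, and likewise of $\mathcal F^\infty$, the set $\Delta_f(a)$ is strongly infinite-dimensional for **every** $a\in X$ (Theorem 3).
- For a typical $f\in\mathcal A$, the same holds for every $a$ with $f(a)\ne0$ (Theorem 4).
- For a typical $f\in\mathcal F^p$, $p<\infty$, such initial values occur in every non-degenerate weakly compact connected set, and so on every segment (Theorem 5).

Strong infinite-dimensionality is recalled in the Appendix. It implies that the covering dimension is infinite.

These results are the opposite of the known category theorems. Lasota and Yorke [12] obtained typical uniqueness, for a prescribed initial value, for strongly continuous fields in a Banach space. Bernard [2] and Cianfrocca and Modena [5] proved typical uniqueness for the continuity equation. As observed in [5], the known residual non-uniqueness results for that equation use a weakened topology on the fields, whereas we use the strong norms above. Lavrentieff [13] and Hartman [11] constructed continuous scalar equations with non-uniqueness at every point. Orlicz's theorem makes their examples exceptional, while Theorem 3 makes this behaviour typical. Lower bounds for the dimension of a solution set are known for genuinely multi-valued problems (Dzedzej and Gelman [9], Anello [1]). We know of no earlier category theorem on uniqueness for weak-weak fields.

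Our perturbation acts in a sequence of time windows which shrink to the branching time. In each window it pushes the state in one group of directions, according to the position reached in another group during the preceding window. These directions tend weakly to zero, so the push can keep a fixed size without destroying weak-weak continuity. The idea of a cascade arriving from infinitely high modes is borrowed from evolution equations; see Christ [4] and Cheskidov, Dai and Palasek [3]. Fields with one active scale at a time appear in Colombo, Hess-Childs and Rowan [7]. What is new here is a cascade which can be added to an arbitrary member of $\mathcal C$, serves all initial values at once, and survives every sufficiently small further perturbation.

## 2 Solution Sets and the Weak-Strong Case

Fix a dense sequence $\{\zeta_i\}$ in the unit ball of $X'$. The norm $|x|_w=\sum_i2^{-i}|\langle\zeta_i,x\rangle|$ metrizes the weak topology on bounded sets, and $|x|_w\le\|x\|$. Curves are given the distance $\max_t|x(t)-y(t)|_w$. We denote by $\rho_c$ the radial retraction of a normed space onto its closed ball of radius $c$.

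For $\psi\in L^1$, the curves satisfying
$$\|x(0)\|\le R,\qquad \|x(t)-x(r)\|\le\int_r^t\psi\quad(r\le t)$$
form a compact convex set, in which convergence means pointwise weak convergence. This follows from the Ascoli–Arzelà theorem; cf. [14, Theorem 1]. If $x_n\to x$ in this set and $f\in\mathcal F^1$, dominated convergence shows that $\int_0^tf(r,x_n(r))\,dr$ tends weakly to $\int_0^tf(r,x(r))\,dr$.

Part (ii) of the first lemma is a Kneser theorem of a known type (Szufla [18], Cichoń and Kubiaczyk [6]).

**LEMMA 1.** Let $f\in\mathcal F^1$.

(i) If $f_n\to f$ in $\mathcal F^1$, $a_n\to a$ weakly and $x_n\in\Delta_{f_n}(a_n)$, then a subsequence of $\{x_n\}$ converges to a member of $\Delta_f(a)$.

(ii) If $A\subset X_w$ is non-empty, compact and connected, then so is $\Delta_f(A)=\bigcup_{a\in A}\Delta_f(a)$.

*Proof.* (i) Pass to a subsequence with $\sum\|f_n-f\|_1<\infty$, and apply the preceding remarks with $\psi=\psi_f+\sum\psi_{f_n-f}$.

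(ii) Compactness follows from (i). Let $Y_n$ consist of the following solutions of the delay equation $\dot y(t)=f(t,y((t-1/n)^+))$:

- the solution on $I$ with $y(0)=a$, for each $a\in A$;
- the curve which equals $x$ on $[0,r]$ and solves the delay equation on $[r,T]$, for each $x\in\Delta_f(A)$ and $r\in I$.

These curves are uniquely determined step by step, and they lie in a fixed compact set. They depend continuously on $a$ and on $r$ respectively, because the graphs of these dependences are closed. As $r$ decreases from $T$ to $0$, a curve of the second kind moves from $x$ to a curve of the first kind. Thus $Y_n$ is connected and contains $\Delta_f(A)$.

Every sequence $y_n\in Y_n$ has a subsequence converging to a member of $\Delta_f(A)$. In particular this set is non-empty. If it were the union of two non-empty compact sets at distance $2c>0$, each $Y_n$ would contain a point at distance at least $c$ from both. This is impossible. □

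The next lemma is a version of the Scorza Dragoni theorem.

**LEMMA 2.** For a bounded field $f$ and $\varepsilon>0$, there are $\hat f\in\mathcal C$ and a compact set $K\subset I$ such that $|I\setminus K|<\varepsilon$, $\hat f=f$ on $K\times X$, and $\sup\|\hat f\|\le\sup\|f\|$. Consequently $\mathcal C$ is dense in $\mathcal F^p$ for $p<\infty$.

*Proof.* For $i,R\in\mathbb N$, the mapping $t\mapsto\langle\zeta_i,f(t,\cdot)\rangle$ is measurable with values in the separable space $C((B_R)_w)$. By Lusin's theorem, all these mappings are continuous on a compact set $K\ni0,T$ with $|I\setminus K|<\varepsilon$. Define $\hat f$ by affine interpolation in $t$ across the gaps of $K$. For the last assertion, first replace $f(t,\cdot)$ by $0$ at the times where $\psi_f(t)$ is large. □

Call a field *weak-strong* if each $f(t,\cdot):X_w\to X_s$ is continuous. For members of $\mathcal C$ we require in addition continuity from each $I\times(B_R)_w$ into $X_s$. The following theorem, included for comparison, is proved by Orlicz's method.

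**THEOREM 1.** Let $\mathcal S$ be the closed subspace of weak-strong fields in $\mathcal C$, in $\mathcal A$, or in $\mathcal F^p$ with $p<\infty$. For a typical $f\in\mathcal S$, the set $\Delta_f(a)$ is a singleton for every $a$.

*Proof.* By Lemma 1, the set
$$\{f\in\mathcal S:\operatorname{diam}\Delta_f(a)<1/m\text{ for all }a\in B_m\}$$
is open for each $m\in\mathbb N$. It suffices to prove that it is dense. The proof of Lemma 2 also works with the separable spaces $C((B_R)_w,X_s)$, so we need only approximate a weak-strong $f\in\mathcal C$.

Let $\varepsilon>0$ and $R=m+(\|f\|_\infty+\varepsilon)T$. By the Stone–Weierstrass theorem, there is an $X$-valued polynomial $f_0$ in $t$ and finitely many $\langle\zeta_i,x\rangle$ such that $\|f_0-f\|\le\varepsilon$ on $I\times B_R$. If $f\in\mathcal A$, we take $f_0$ independent of $t$. The field $f+\rho_\varepsilon(f_0-f)$ belongs to $\mathcal S$, is within $\varepsilon$ of $f$, and is Lipschitz on $I\times B_R$. Its solutions starting in $B_m$ stay in $B_R$, so they are unique. □

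**DEFINITION.** A point $(s,b)\in[0,T)\times X$ is a *branching point* of $h\in\mathcal F^1$ if, for every $s'\in(s,T]$, the solutions of $\dot x=h(t,x)$ on $[s,s']$ with $x(s)=b$ form a strongly infinite-dimensional set.

**Remark.** Suppose that a solution starting at $(s,b)$ passes through a branching point at a time $r<s'$. Concatenation embeds the solution set on $[r,s']$ issuing from that point into the solution set on $[s,s']$ issuing from $(s,b)$. Hence the latter set is strongly infinite-dimensional too. We call this the *concatenation principle*.

## 3 Stable Branching (1)

**From now on $\dim X=\infty$.** In this section we construct the perturbation. The Euclidean norm and inner product are written $|u|$ and $u\cdot v$.

**LEMMA 3.** For $n\ge2$ there are linear operators $Q_n:X\to\mathbb R^{\lfloor n/2\rfloor}$ of norm at most $1$, and continuous mappings $\sigma_n:\mathbb R^{\lfloor n/2\rfloor}\to X_s$, such that

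(a) $Q_n\sigma_n(v)=v$, and $Q_m\sigma_n(v)=0$ for $m\ne n$;

(b) $\|\sigma_n(v)\|\le13|v|$;

(c) $\sup_{|v|\le1}|\langle\zeta,\sigma_n(v)\rangle|\to0$ as $n\to\infty$, for every $\zeta\in X'$.

*Proof.* We choose inductively linear maps $L_n:\mathbb R^{\lfloor n/2\rfloor}\to X'$ and closed subspaces $X'=Y_1\supset Y_2\supset\cdots$ of finite codimension.

Let $W_n$ be spanned by $\zeta_1,\dots,\zeta_n$ and the ranges of the $L_m$ with $m<n$. Take finitely many unit vectors of $X$ which norm $W_n$ up to a factor $2$, and let $Y_n$ be their annihilator in $Y_{n-1}$. Then
$$\|w\|\le2\|w+y\|\qquad(w\in W_n,\ y\in Y_n).$$
By Dvoretzky's theorem (Fact 1 of the Appendix), choose $L_n$ with range in $Y_n$ and $|u|/2\le\|L_nu\|\le|u|$. Define $Q_n$ by $u\cdot Q_nx=\langle L_nu,x\rangle$.

For $w\in W_n$ and $y\in Y_{n+1}$ we have
$$|u|\le2\|L_nu\|\le6\|w+L_nu\|\le12\|w+L_nu+y\|.$$
Thus $w+L_nu+y\mapsto u\cdot v$ is a well-defined functional of norm at most $12|v|$. By the Hahn–Banach theorem and reflexivity, it is represented by some $x\in X$ with $\|x\|\le12|v|$. This $x$ lies in the annihilator $Z_n$ of $W_n+Y_{n+1}$, and $Q_nx=v$.

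Fact 2 now gives a continuous right inverse $\sigma_n$ of $Q_n|_{Z_n}$ satisfying (b). The range of $L_m$ lies in $W_n+Y_{n+1}$ for $m\ne n$, which gives (a). Since $\zeta_1,\dots,\zeta_n$ vanish on $Z_n$, (c) follows from (b). □

Fix $f\in\mathcal C$, numbers $\varepsilon,\eta>0$, and an affine function
$$\ell(t,x)=\alpha t+\langle\xi,x\rangle-q\qquad(\alpha,q\in\mathbb R,\ \xi\in X').$$
The branching points will lie on the hyperplane $\ell=0$. The case $\ell(t,x)=t$ may be kept in mind on a first reading. Put
$$M=\|f\|_\infty,\qquad \gamma=10^{-6},\qquad \delta=\frac{\gamma\varepsilon/2}{1+(M+\varepsilon)\|\xi\|/\eta}.\tag{1}$$

*Scales and directions.* For $j\ge1$ let $\tau_j=100^{-j}$ and $\lambda_j=\varepsilon\tau_j/4$. By uniform continuity on $I\times(B_k)_w$, there is $\kappa_k>0$ such that
$$|Q_nf(t,x)-Q_nf(t',x')|\le1/k\tag{2}$$
whenever $n\in\{2k,2k+1\}$, $x,x'\in B_k$ and $|t-t'|+\|x-x'\|\le\kappa_k$. Choose positive integers $k_j\to\infty$, with $k_{j+1}-k_j\in\{0,1\}$, which increase so slowly that
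$$\tau_j/\kappa_{k_j}\to0.\tag{3}$$
Let $n_j=2k_j$ for even $j$ and $n_j=2k_j+1$ for odd $j$. Set
$$E_j=\mathbb R^{k_j},\qquad P_j=Q_{n_j},\qquad S_j=\sigma_{n_j}.$$
We regard $E_j$ as a subspace of $E_{j+1}$, with orthogonal projection $\pi_j:E_{j+1}\to E_j$. By Lemma 3,
$$P_jS_j=\mathrm{id},\qquad P_jS_{j-1}=0,\qquad |P_jS_i(u)|\le|u|\quad\text{for all }i.\tag{4}$$

*Amplifiers.* Let $\Lambda_j$ be a maximal subset of $E_j$ with mutual distances at least $1/4$. Every point of $E_j$ is within $1/4$ of $\Lambda_j$, and the closed balls of radius $1/10$ about the points of $\Lambda_j$ form a discrete family. By Tietze's theorem, there is a continuous mapping $\Phi_j$ of $E_j$ into its closed unit ball such that
$$\Phi_j(y)=10(y-z)\qquad\text{if }z\in\Lambda_j,\ |y-z|\le1/10.\tag{5}$$

*The perturbation.* Let $\chi(r)=\max\{0,1-|4r-2|\}$. This function has support $[1/4,3/4]$, Lipschitz constant $4$ and integral $1/4$. Define
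$$\theta(t,x)=\frac{\ell(t,x)}{\max\{\alpha+\langle\xi,f(t,x)\rangle,\ \eta\}},\qquad y_j(t,x)=\frac{P_j\big(x-\theta(t,x)f(t,x)\big)}{\lambda_j},$$
$$G=\sum_{j\ge1}\chi(\theta/\tau_j)\,S_j\big(\pi_j\Phi_{j+1}(y_{j+1})\big),\qquad g=f+\varepsilon G.\tag{6}$$
The function $\theta$ estimates the time elapsed since the hyperplane was crossed. The term $\theta f$ in $y_j$ removes the drift caused by $f$ during that time.

**LEMMA 4.** We have $g\in\mathcal C$ and $\|g-f\|_\infty\le13\varepsilon$. If $f\in\mathcal A$ and $\alpha=0$, then $g\in\mathcal A$.

*Proof.* Each term of (6) belongs to $\mathcal C$ and has norm at most $13$. At each point at most one term is non-zero. By Lemma 3(c), the series for $\langle\zeta,G\rangle$ therefore converges uniformly on $I\times X$ for each $\zeta\in X'$. Hence $G\in\mathcal C$. The last assertion is clear from the formulas. □

## 4 Stable Branching (2)

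We keep the data and the field $g$ of Section 3.

**THEOREM 2.** Suppose that $h\in\mathcal F^1$ and $(s,b)\in[0,T)\times X$ satisfy
$$\ell(s,b)=0,\qquad \alpha+\langle\xi,f(s,b)\rangle\ge\eta,\qquad \limsup_{r\downarrow0}\frac1r\int_s^{s+r}\psi_{h-g}\le\delta.$$
Then $(s,b)$ is a branching point of $h$.

*Proof.* Fix $s'\in(s,T]$, and put $e=h-g$ and $t_j=s+\tau_j$. Let $\mathcal K$ be the compact convex set of curves $x:[s,s']\to X$ with
$$x(s)=b,\qquad\|x(t)-x(r)\|\le\int_r^t(M+13\varepsilon+\psi_e)\quad(r\le t).$$
It contains the set $\Delta$ of solutions of $\dot x=h(t,x)$, $x(s)=b$, as a closed subset.

**1° An auxiliary equation.** Let $N$ be a large integer with $t_N<s'$, to be fixed in 2°. Put
$$V=\prod_{j>N}\{v_j\in E_j:|v_j|\le1/2\}.$$
Choose $z_j\in\Lambda_j$ with $|z_j-P_jb/\lambda_j|\le1/4$. For $x\in\mathcal K$ and $j>N$, put
$$w_j(x)=y_j(t_j,x(t_j))-z_j,$$
$$D_j(t,x)=y_j(t,x(t))-y_j(t_j,x(t_j))\qquad(t_j\le t\le t_{j-1}).$$
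For $(x,v)\in\mathcal K\times V$, $j\ge N$ and $t\in(t_{j+1},t_j]$, define
$$u_j(t)=\pi_j\rho_1\big(v_{j+1}+10D_{j+1}(t,x)\big),\qquad H(t)=\chi\big(\theta(t,x(t))/\tau_j\big)S_j(u_j(t)).$$
For $t>t_N$ let $H(t)=G(t,x(t))$. Finally, set
$$\Psi(x,v)(t)=b+\int_s^t\big[(f+e)(r,x(r))+\varepsilon H(r)\big]\,dr.$$
We have $\|H\|\le13$, and for each fixed $r$ the integrand is weakly continuous in $(x,v)$. Thus $\Psi:\mathcal K\times V\to\mathcal K$ is continuous.

**2° Estimates.** We claim that, for large $N$, every pair $(x,v)$ with $x=\Psi(x,v)$ satisfies
$$|\theta(t,x(t))-(t-s)|\le\gamma(t-s)\qquad(s\le t\le t_N),\tag{7}$$
$$10|D_j(t,x)|\le1/100\qquad(j>N,\ t_j\le t\le t_{j-1}),\tag{8}$$
$$|w_j(x)-\pi_jv_{j+1}|\le1/3\qquad(j>N).\tag{9}$$
Below, $o(1)$ tends to $0$ as $N\to\infty$, uniformly in such pairs, in $j>N$ and in $t\in(s,t_N]$.

By hypothesis, $\int_s^t\psi_e\le(\delta+o(1))(t-s)$. Hence $\|x(t)-b\|\le C(t-s)$ for a fixed constant $C$. Put $m_0=\alpha+\langle\xi,f(s,b)\rangle\ge\eta$. Continuity of $f$ and Lemma 3(c) give
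$$\alpha+\langle\xi,f(t,x(t))\rangle=m_0+o(1),\qquad\langle\xi,H(t)\rangle=o(1).$$
Integrating the derivative of $\ell(t,x(t))$, we obtain
$$|\ell(t,x(t))-m_0(t-s)|\le(\|\xi\|\delta+o(1))(t-s).$$
The denominator of $\theta(t,x(t))$ equals $m_0+o(1)$ and is at least $\eta$. Therefore
$$|\theta(t,x(t))-(t-s)|\le(\|\xi\|\delta/\eta+o(1))(t-s).\tag{10}$$
Since $\|\xi\|\delta/\eta\le\gamma/2$ by (1), this proves (7).

For $j>N$ and $s<t\le t_{j-1}$, the equation $x=\Psi(x,v)$ gives
$$\lambda_jy_j(t,x(t))=P_jb+\varepsilon\int_s^tP_jH\,dr+R_j(t),\tag{11}$$
where
$$\begin{aligned}R_j(t)={}&\int_s^tP_j\big[f(r,x(r))-f(t,x(t))\big]\,dr+\int_s^tP_je(r,x(r))\,dr\\&+\big(t-s-\theta(t,x(t))\big)P_jf(t,x(t)).\end{aligned}$$
In the first integral, $|r-t|+\|x(r)-x(t)\|\le100(1+2C)\tau_j$. For large $N$ the curve stays in $B_{k_j}$ on $[s,t_{j-1}]$, so (2) and (3) bound that integrand by $1/k_j$. Together with (10) and (1), this yields
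$$|R_j(t)|\le\big(\delta+M\|\xi\|\delta/\eta+o(1)\big)(t-s)\le\gamma\varepsilon(t-s)\le400\gamma\lambda_j.$$
On $(t_j,t_{j-1}]$ we have $P_jH=0$ by (4). Thus (11) gives $|D_j|\le800\gamma$, which proves (8).

It follows from (8) that the retraction in the definition of $u_j$ acts as the identity. In particular, $|u_j(t)-\pi_jv_{j+1}|\le1/100$. Taking $t=t_j$ in (11), we get
$$w_j(x)=\Big(\frac{P_jb}{\lambda_j}-z_j\Big)+\frac4{\tau_j}\int_s^{t_{j+1}}P_jH\,dr+\frac{R_j(t_j)}{\lambda_j}+\frac4{\tau_j}\int_{t_{j+1}}^{t_j}\chi(\theta/\tau_j)\,u_j\,dr.$$
The first three terms have norms at most $1/4$, $4/100$ and $400\gamma$ respectively; for the second we use (4). By (7), replacing $\theta$ by $r-s$ in the last term changes it by at most $16\gamma$. After this replacement, that term is an average of $u_j$ with respect to a probability measure. Consequently
$$|w_j(x)-\pi_jv_{j+1}|\le\frac14+\frac4{100}+\frac1{100}+416\gamma<\frac13.$$
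This proves (9). We now fix $N$ so that (7)–(9) hold.

**3° Solutions with prescribed coordinates.** The set $\mathcal J=\{j>N:k_{j+1}=k_j+1\}$ is infinite. For $j\in\mathcal J$, let $\nu_j$ be a unit vector of $E_{j+1}$ orthogonal to $E_j$, and define a continuous function on $\mathcal K$ by
$$\beta_j(x)=100\,w_{j+1}(x)\cdot\nu_j.$$
Let $\varphi_j:\Delta\to[-1,1]$, $j\in\mathcal J$, be arbitrary continuous functions. By Fact 3, it suffices to find $x\in\Delta$ with $\beta_j(x)=\varphi_j(x)$ for all $j\in\mathcal J$.

Extend each $\varphi_j$ continuously to $\mathcal K$, with values in $[-1,1]$. Consider the mapping $(x,v)\mapsto(\Psi(x,v),\hat v)$, where $\hat v_{N+1}=0$ and
$$\hat v_{j+1}=\rho_{2/5}\Big(\pi_jv_{j+1}-w_j(x)+\frac{v_j}{10}\Big)+\frac{\varphi_j(x)}{10}\,\nu_j\qquad(j>N).$$
The last term is omitted when $j\notin\mathcal J$. This is a continuous self-mapping of the compact convex set $\mathcal K\times V$. By the Schauder–Tychonoff theorem it has a fixed point $(x,v)$.

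At the fixed point, (9) shows that the argument of $\rho_{2/5}$ has norm at most $1/3+1/20<2/5$. So this retraction also acts as the identity. Applying $\pi_j$ to the equation $\hat v_{j+1}=v_{j+1}$, we obtain
$$v_j=10\,w_j(x)\qquad(j>N).\tag{12}$$
For $j\in\mathcal J$, the $\nu_j$-component of the same equation, combined with (12), gives $\beta_j(x)=\varphi_j(x)$.

It remains to check that $x\in\Delta$. Let $j\ge N$ and $t\in(t_{j+1},t_j]$. By (12),
$$10\big(y_{j+1}(t,x(t))-z_{j+1}\big)=v_{j+1}+10D_{j+1}(t,x).$$
By (8), this vector has norm less than $1$. Hence (5) gives
$$u_j(t)=\pi_j\Phi_{j+1}\big(y_{j+1}(t,x(t))\big).$$
By (7), $\theta(t,x(t))$ lies between $(1-\gamma)\tau_{j+1}$ and $(1+\gamma)\tau_j$. So all the terms of (6) other than the $j$-th vanish at $(t,x(t))$.

We conclude that $H(t)=G(t,x(t))$ on $(s,s']$. Therefore
$$\dot x=(f+e+\varepsilon G)(t,x)=h(t,x)\quad\text{a.e.}\qquad\square$$

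## 5 Typical Differential Equations

We apply Theorem 2 to three choices of the hyperplane. Recall that $\dim X=\infty$.

**THEOREM 3.** Let $\mathcal S$ be $\mathcal C$ or $\mathcal F^\infty$.

(i) Every ball of radius $r$ in $\mathcal S$ contains a ball of radius $10^{-8}r$ such that $\Delta_h(a)$ is strongly infinite-dimensional for every $h$ in the smaller ball and every $a\in X$. In particular, this property holds on an open dense subset of $\mathcal S$.

(ii) For a typical $h\in\mathcal S$, every point of $[0,T)\times X$ is a branching point.

*Proof.* Let $J\subset(0,T)$ be an open interval, and let $f$ be the centre of the given ball. If $\mathcal S=\mathcal C$, take $\hat f=f$, $K=I$ and any $q\in J$. If $\mathcal S=\mathcal F^\infty$, apply Lemma 2 to a bounded representative of $f$, with $|I\setminus K|<|J|$, and let $q\in J$ be a density point of $K$.

Perform the construction of Section 3 for $\hat f$, with $\ell(t,x)=t-q$, $\eta=1$ and $\varepsilon=r/14$. It yields a field $g$ and the number $\delta=\gamma r/28>10^{-8}r$. The ball of radius $\delta$ about $g+f-\hat f$ lies in the given ball. Its members $h$ satisfy
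$$\psi_{h-g}\le\delta+\psi_{f-\hat f}\quad\text{a.e.},$$
where the last function is bounded and vanishes on $K$. By Theorem 2, $(q,b)$ is a branching point of $h$ for every $b\in X$. Lemma 1(ii) and the concatenation principle give (i).

We have also shown that the set
$$\{h\in\mathcal S:\text{ for some }q\in J,\text{ every }(q,b)\text{ is a branching point of }h\}$$
has dense interior. Intersect these sets over all intervals $J$ with rational endpoints. Then (ii) follows from the concatenation principle. □

**THEOREM 4.** For a typical $h\in\mathcal A$, the point $(0,a)$ is a branching point whenever $h(a)\ne0$. These vectors $a$ form an open dense subset of $X_s$.

*Proof.* For $i,m\in\mathbb N$ and $q\in\mathbb Q$, let $\mathcal O_{i,m,q}$ consist of those $h\in\mathcal A$ for which $(s,b)$ is a branching point whenever
$$s<T,\qquad\langle\zeta_i,b\rangle=q,\qquad\langle\zeta_i,h(b)\rangle\ge2/m.$$
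Given $f\in\mathcal A$ and $0<\varepsilon\le1/(14m)$, construct $g\in\mathcal A$ with $\ell=\langle\zeta_i,x\rangle-q$ and $\eta=1/m$. If $h\in\mathcal A$ and $\|h-g\|_\infty\le\delta$, then $\|h-f\|_\infty\le14\varepsilon\le1/m$. So $\langle\zeta_i,h(b)\rangle\ge2/m$ implies $\langle\zeta_i,f(b)\rangle\ge\eta$, and Theorem 2 gives $h\in\mathcal O_{i,m,q}$. Hence each of these sets has dense interior.

Let $h$ belong to all of them, let $h(a)\ne0$, and take $x\in\Delta_h(a)$. Choose $i,m$ with $\langle\zeta_i,h(a)\rangle>2/m$. Near $t=0$ the function $\langle\zeta_i,x(t)\rangle$ has derivative $\langle\zeta_i,h(x(t))\rangle>2/m$. It therefore takes rational values at arbitrarily small positive times. At those times $(t,x(t))$ is a branching point, so $(0,a)$ is one as well.

Finally, for each fixed $a$ the condition $h(a)\ne0$ is open and dense in $\mathcal A$. A typical $h$ satisfies it on a given countable dense subset of $X$, and the zero set of $h$ is closed. □

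**THEOREM 5.** Let $1\le p<\infty$. A typical $h\in\mathcal F^p$ has the following property: every compact connected set $A\subset X_w$ with more than one point contains a vector $a$ for which $\Delta_h(a)$ is strongly infinite-dimensional. For each fixed $A$, the conclusion holds on an open dense subset of $\mathcal F^p$.

*Proof.* Fix $i,m\in\mathbb N$, and write $\zeta=\zeta_i$ and $c=1/(4m)$. It suffices to find an open dense set of fields $h$ which works for all compact connected $A\subset(B_m)_w$ containing points $a_0,a_1$ with $\langle\zeta,a_1-a_0\rangle\ge4c$.

By Lemma 2 we may start from $f\in\mathcal C$ and $\varepsilon>0$. Choose $\mu>0$ so small that $T_0=(2m+2)\mu$ satisfies
$$T_0<T,\qquad(\|f\|_\infty+13\varepsilon)T_0\le c/2.$$
Construct $g$ and $\delta$ with
$$\ell(t,x)=t-\mu\big(\langle\zeta,x\rangle+m+1\big),\qquad\eta=1/2.$$
Since $\mu\|f\|_\infty\le1/2$, the second hypothesis of Theorem 2 holds at every point. Also $\|g-f\|_p\le13\varepsilon T^{1/p}$. We show that every $h$ in the open subset of $\mathcal F^p$ defined by
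$$\|h-g\|_1<\min\{c/2,\ 2\mu c\delta\}$$
has the required property.

Every solution for such an $h$ satisfies $\|x(t)-x(0)\|\le c$ on $[0,T_0]$. The interval
$$J=\Big(\mu\big(\langle\zeta,a_0\rangle+m+1+c\big),\ \mu\big(\langle\zeta,a_1\rangle+m+1-c\big)\Big)$$
lies in $(0,T_0)$ and has length at least $2\mu c$. It therefore contains a Lebesgue point $s$ of $\psi_{h-g}$ with $\psi_{h-g}(s)\le\delta$.

The continuous function $x\mapsto\ell(s,x(s))$ is positive on $\Delta_h(a_0)$ and negative on $\Delta_h(a_1)$. By Lemma 1(ii), it vanishes at some $x\in\Delta_h(a)$ with $a\in A$. Theorem 2 shows that $(s,x(s))$ is a branching point, and the concatenation principle completes the proof. □

In finite dimensions every field is weak-strong. Theorems 1 and 3–5 therefore answer question (i) as follows.

**COROLLARY 1.** Let $X$ be a real separable reflexive Banach space of any dimension, and let $\mathcal S$ be $\mathcal C$, $\mathcal A$ or $\mathcal F^p$ with $p<\infty$. Consider the set of $f\in\mathcal S$ for which $(*)$ has a unique solution for every $a$. This set is residual if $\dim X<\infty$, and meagre if $\dim X=\infty$.

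**Remark.** Two finer questions are not decided here. For $p<\infty$, Theorem 5 does not say whether uniqueness is typical in $\mathcal F^p$ at one prescribed initial value. Theorem 4 says nothing about the equilibria of a typical autonomous field.

## Appendix: Selections and Dimension

**FACT 1** (Dvoretzky [8]). For every infinite-dimensional Banach space $Y$ and every $k$, there is a linear map $L:\mathbb R^k\to Y$ with $|u|/2\le\|Lu\|\le|u|$.

**FACT 2** (Bartle–Graves; see Michael [15]). Let $Q:Z\to E$ be a bounded linear surjection of Banach spaces, and let $c>1$. Then $Q$ has a continuous right inverse $\sigma$ with $\|\sigma(v)\|\le c\inf\{\|z\|:Qz=v\}$.

Let $\Delta$ be a compact metric space. A *partition* between disjoint closed sets $C^-$ and $C^+$ is a set $\Delta\setminus(U^-\cup U^+)$, where $U^\pm\supset C^\pm$ are disjoint open sets. The space is *strongly infinite-dimensional* if it has an infinite sequence of pairs $(C_j^-,C_j^+)$ of disjoint closed sets such that any partitions between them, one for each $j$, have a common point. Such a space has infinite covering dimension, and it is not even a countable union of finite-dimensional subspaces (Engelking [10]). The property passes from a closed subspace to the whole space, since partitions restrict to partitions.

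The following criterion is standard in the theory of Holsztyński's universal mappings. We include a proof.

**FACT 3.** Let $\beta_j:\Delta\to\mathbb R$, $j\in\mathbb N$, be continuous. Suppose that for any continuous $\varphi_j:\Delta\to[-1,1]$ there is $x\in\Delta$ with $\beta_j(x)=\varphi_j(x)$ for all $j$. Then $\Delta$ is strongly infinite-dimensional.

*Proof.* Put $C_j^\pm=\{\pm\beta_j\ge1\}$. Constant choices of the $\varphi_j$ show that these sets are non-empty. Given partitions determined by open sets $U_j^\pm\supset C_j^\pm$, let
$$\omega_j=\operatorname{dist}(\cdot,\Delta\setminus U_j^+)-\operatorname{dist}(\cdot,\Delta\setminus U_j^-).$$
Let $\varphi_j$ be the truncation of $\beta_j-\omega_j$ to $[-1,1]$, and take $x$ as in the hypothesis.

If $\omega_j(x)>0$, the equality $\beta_j(x)=\varphi_j(x)$ forces $\beta_j(x)=-1$. Then $x\in U_j^-$ and $\omega_j(x)<0$, a contradiction. The case $\omega_j(x)<0$ is symmetric. So $\omega_j(x)=0$ for all $j$, and $x$ lies in every partition. □
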